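# Determining the Layer Rank of Reduced Basis Residual Networks via Polynomial Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many neurons per layer a reduced basis residual network (ResNet) needs when its depth is unrestricted and errors are measured uniformly on compact sets. We answer this, up to absolute constants, for every latent map that applies a complex polynomial $P$ to two of the $r$ coordinates and preserves the others. Let $D$ be the least integer such that $P$ is a composition of polynomials of degree at most $D$. With ReLU activation, the smallest sufficient layer rank has order $\min_{1\le d\le r} dD^{1/d}$. This is $\sqrt D$ in the plane and falls to $\log D$ at large breadth, although the additional coordinates carry data of their own. The lower bound shows that any accurate network induces an exact decomposition of $P$. The upper bound shows that one layer, combined with changes of coordinates, generates all polynomials up to a degree that can be exponential in its rank. As a consequence we find the order of the error floor that a fixed rank imposes on analytic targets.

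## 1. Introduction

We determine, for a family of polynomial targets, the smallest layer rank with which a reduced basis ResNet can reach arbitrary pointwise accuracy. O'Leary-Roseberry et al. [1] approximate a parametric map $m\mapsto q$ by $\Phi_r\circ F\circ V_r^T$. Here $V_r,\Phi_r$ are reduced bases, and $F$ is a composition of layers
$$x\mapsto x+w_1\sigma(w_0x+b),\qquad w_1,w_0^T\in\mathbb R^{r\times k},\quad b\in\mathbb R^k. \tag{1}$$
In their framework the *breadth* $r$ is read from a spectrum and the *depth* is found adaptively. The *layer rank* $k$ is left to the user. They recommend $k\ll r$ and use $k=4$.

In $L^2$ on compact sets, depth can always make up for a small rank [2, 4]. An optimizer that queries a surrogate, however, may visit points that an average does not see. We therefore ask: *given a target and a breadth, how small can the layer rank be if depth is to drive the uniform error to zero?*

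For the targets $(z,t)\mapsto(P(z),t)$ on $\mathbb C\times\mathbb R^{r-2}$, the answer depends on how $P$ factors under composition. In the plane, rank 3 suffices for $z^{65536}$, whereas $z^{65537}$ needs rank at least 362. At breadth 34 or more, the least rank for $z^{65537}$ lies between 17 and 51.

### 1.1. Relevant work

Universality of narrow ResNets and their flows in $L^p$ is established in [2, 3]. The closest work is that of Zhou, Zhou and Yang [4]. For self-maps of $\mathbb R^r$, they show that rank one suffices in $L^p$ at breadth $r$, and in the uniform norm at breadth $2r$. Their results do not say what a larger rank achieves in the uniform norm at breadth $r$.

Topological obstructions are known for narrow feedforward networks [5, 6], for ResNets with restricted weights [7], and for invertible architectures [8]. They do not cover the layers (1) with unrestricted weights, which can fold and branch.

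Several of our tools are classical. The link between monodromy and decomposition is due to Ritt [9]. Our use of Borsuk's theorem follows the standard proof of invariance of domain [10]. The topological equivalence of generic polynomials goes back to Lüroth and Clebsch; see also Thom [11]. Our periodic layers imitate the Weierstrass $\wp$-function. The use of extra identity coordinates to simplify a map recalls Bass, Connell and Wright [12].

### 1.2. Contributions

The main result is Theorem 2, which gives the least layer rank up to constants independent of both the polynomial and the breadth. Its lower bound comes from Proposition 2, which extracts an exact factorization from an approximate one, with a tolerance independent of depth and weights. Its upper bound is Theorem 1, which takes most of the work. Corollary 1 converts these results into error rates in $k$.

We give no bounds on depth or weights, and we do not address training. The results concern the architecture of [1], which has no unused latent coordinates. With two unused coordinates, rank one suffices for our targets by [4].

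### 1.3. Notation and Assumptions

Throughout, $r\ge2$, and $\sigma$ is the ReLU unless stated otherwise. Let $\mathcal R_{r,k}$ be the closure, under locally uniform convergence, of the finite compositions of layers (1). This set is closed under composition. A *shallow map of size $k$* is a map $x\mapsto Ax+c+w_1\sigma(w_0x+b)$ with $k$ neurons.

For a function $f$ of one complex variable, write $f^{[r]}(z,t)=(f(z),t)$. For a polynomial $P$ of degree at least two, define
$$k_r(P)=\min\{k\ge1:P^{[r]}\in\mathcal R_{r,k}\}.$$
Let $D(P)$ be the least $D$ such that $P$ is a composition of polynomials of degree at most $D$. For example, $D(z^n)$ is the largest prime factor of $n$. Finally, put
$$M_{r,k}=\sum_{i=0}^{r}\binom ki,\qquad \mu_r(D)=\min_{d\in\{1,\dots,r\}}dD^{1/d}.$$

Besides elementary degree and covering theory, we use the following facts.

- **Disc theorem** [13, Ch. 8]. Two orientation-preserving smooth embeddings of finitely many disjoint closed $d$-balls into a connected oriented $d$-manifold, $d\ge2$, differ by a compactly supported ambient isotopy.
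- **Smoothing** [14]. A homeomorphism between smooth surfaces is a locally uniform limit of diffeomorphisms.
- **Stoïlow's theorem** [15]. A continuous, open, discrete map from a surface to $\mathbb C$ is holomorphic for some complex structure on the surface.
- **Borsuk's theorem** [10, §4]. A continuous odd map from a ball in $\mathbb R^r$ to $\mathbb R^r$ that does not vanish on the boundary has odd degree at $0$.
- **Ritt's correspondence** [9]. The monodromy-invariant partitions of a regular fiber of $P$ are the partitions into fibers of polynomials $R$ with $P=T\circ R$. If the partition for $R$ refines that for $R'$, then $R'$ is a polynomial in $R$.

## 2. Low-Rank ResNets of Unrestricted Depth

This section records what depth supplies at no cost in rank. Part (a) below is standard; compare [3, 4, 5].

**Proposition 1** (Operations that do not increase the rank).

(a) *$\mathcal R_{r,1}$ contains every smooth embedding $\mathbb R^r\to\mathbb R^r$, every affine map, and $\gamma^{[r]}$ for every homeomorphism $\gamma$ of $\mathbb C$.*

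(b) *$\mathcal R_{r,k}$ contains every shallow self-map of $\mathbb R^r$ of size $k$.*

(c) *Split the coordinates as $(u,t)$. If $(F_1,F_2)\in\mathcal R_{r,k}$ and $F_2(u,t)=t$ for all $|t|<t_0$, then $(u,t)\mapsto(F_1(u,0),t)$ belongs to $\mathcal R_{r,k}$.*

See Appendix A.1 for the proof. To relate $k_r(P)$ to parametric maps, take orthonormal bases and $q=\Phi_r\circ P^{[r]}\circ V_r^T$, which has no truncation error. Any surrogate for $q$ can be restricted to $m=V_rx$ and projected by $\Phi_r^T$. By (a), $k_r(P)$ is therefore the least rank needed for $q$, even if affine encoders and decoders of breadth $r$ are learned.

## 3. Determining the Layer Rank via Monodromy

We have two goals: to limit how many sheets of a covering one layer can merge, and to construct layers that come close to this limit.

### 3.1. ResNets and Coverings

A continuous self-map of $\mathbb R^r$ has *valence at most $M$* if the set of points with more than $M$ preimages has empty interior.

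A layer (1) is affine on each of the at most $M_{r,k}$ closed regions cut out by $k$ hyperplanes. The regions on which it is singular have images in finitely many hyperplanes. Its valence is thus at most $M_{r,k}$.

**Proposition 2** (Approximate factorizations give exact partitions). *Let $f:X\to Y$ be a finite covering between open subsets of $\mathbb R^r$. Let $Y_0\subset Y$ be path connected, with $\bar B(y,R)\subset Y$ for all $y\in Y_0$. Suppose that $g_1,\dots,g_L$ have valence at most $M$ and*
$$\sup_X|g_L\circ\cdots\circ g_1-f|<R/4.$$
*Then each fiber over $Y_0$ has partitions $\Pi_0,\dots,\Pi_L$, invariant under monodromy along loops in $Y_0$, such that:*

- *$\Pi_0$ consists of singletons and $\Pi_L$ has one class;*
- *each class of $\Pi_l$ is a union of at most $M$ classes of $\Pi_{l-1}$.*

See Appendix A.2 for the proof. No compactness of the family of layers is assumed, so the conclusion applies when depth and weights grow as the error decreases.

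As an example, let $\mathcal K=\{|z|\le1,\ |t|\le1\}$ and let $p>M$ be prime. Take $f=(z^p)^{[r]}$, $X=Y=\{0<|z|<1,\ |t|<1\}$ and $Y_0=\{|z|=\frac12,\ t=0\}$. A $p$-cycle preserves only the two trivial partitions. Letting $R\uparrow\frac12$ gives
$$\sup_{\mathcal K}\big|g_L\circ\cdots\circ g_1-(z^p)^{[r]}\big|\ge\tfrac18. \tag{2}$$
For ReLU layers of rank 4, this holds with $p=17$ at every breadth and depth.

### 3.2. Matching Bounds for the Layer Rank

**Theorem 1** (Representation of all polynomials of a given degree). *There is an absolute constant $C$ with the following property. Let $n\ge2$, and suppose that either*

(a) *$k\ge Cdn^{1/d}$ for some integer $2\le d\le r$, or*

(b) *$k\ge3\lceil\log_2n\rceil$ and $r\ge2\lceil\log_2n\rceil$.*

*Then $P^{[r]}\in\mathcal R_{r,k}$ for every polynomial $P$ of degree at most $n$.*

Section 4 outlines the construction, and Appendix A.4 gives the proof.

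**Theorem 2** (Layer rank of a polynomial). *There is an absolute constant $C$ such that, for every $r\ge2$ and every polynomial $P$ of degree at least two, with $D=D(P)$,*
$$e^{-1}\mu_r(D)\le k_r(P)\le C\mu_r(D).$$
*Moreover, $M_{r,k_r(P)}\ge D$. If $r\ge2\lceil\log_2D\rceil$, then*
$$\log_2D\le k_r(P)\le3\lceil\log_2D\rceil.$$

See Appendix A.5 for the proof. For fixed breadth the rank has order $D^{1/r}$. For $r\ge\log D$ it has order $\log D$. The number of factors of $P$ plays no role, since depth pays for composition. The coordinates $t$ must be returned unchanged, but the network can compress them, use the room to simplify a layer, and expand them again.

### 3.3. Effects on Accuracy and Sensitivity

Let $\mathcal H$ be the holomorphic functions on $\{|z|<2\}$ bounded by one. The worst-case error that remains at unlimited depth is
$$E_{r,k}=\sup_{f\in\mathcal H}\ \inf_{F\in\mathcal R_{r,k}}\ \sup_{\mathcal K}|F-f^{[r]}|.$$

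**Corollary 1** (Error floors).

(a) *For fixed $r$, $\log(1/E_{r,k})$ has order $k^r$ as $k\to\infty$.*

(b) *For $3\le k\le r$, we have $2^{\lfloor k/3\rfloor}\le\log_2(1/E_{r,k})\le2^{k+1}+3$.*

(c) *Let $k<k_r(P)$, and let $\nu$ have a positive continuous density on $\mathbb R^r$. There is $c>0$ such that every ResNet $F$ of rank $k$ satisfies*
$$\|F-P^{[r]}\|_{L^2_\nu}\ge c\,(1+\operatorname{Lip}F)^{-r/2}.$$

See Appendix A.6 for the proof. Part (b) supports the use of small ranks for these targets, since the floor decays doubly exponentially in $k$. Part (c) shows that below the required rank, convergence in $L^2_\nu$ forces unbounded Lipschitz constants.

The experiments in [1] use softplus. Our upper bounds hold for it unchanged, because ReLU is a uniform limit of rescaled softplus functions.

For a softplus lower bound, consider a preimage $x$ of a regular value $y$ of (1). It is determined by $\xi=w_0x+b$, which is a nondegenerate solution of $\xi+w_0w_1\sigma(\xi)=w_0y+b$. The functions $\sigma'(\xi_i),\sigma(\xi_i)$ form a Pfaffian chain of length $2k$ and degree two, so Khovanskii's theorem [16] bounds the number of such solutions by $2^{O(k^2)}$. Sard's theorem and the argument of Appendix A.5 then give $k\ge c\sqrt{\log D}$. We do not know the sharp order for softplus.

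## 4. Overview of the Construction

Call a polynomial of degree $N$ *generic* if it has $N-1$ distinct critical values. Generic polynomials of the same degree differ only by homeomorphisms of the source and target, and they are dense. By Proposition 1, it suffices to produce one of them.

### 4.1. Step 1: Periodic Blocks

We first construct branched coverings of $\Delta=\{y\in\mathbb C:|y|<2\}$ that have many sheets per neuron. When $d=2$, the component $h$ below is absent and $I$ is a point.

**Proposition 3** (Periodic branched coverings by shallow maps). *For $d\in\{2,3\}$ there are a lattice $\Lambda\subset\mathbb R^d$, a $\Lambda$-periodic map $(\psi,h):\mathbb R^d\to\mathbb C\times\mathbb R^{d-2}$, a finite set $\mathcal V\subset\mathbb C$ and a constant $C_0$ such that the following hold for every $c\in\mathbb C$ with $|c|<\frac18$.*

(a) *On each ball of radius $\rho\ge1$, $(\psi,h)$ agrees with a shallow map of size at most $C_0\rho$.*

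(b) *There are a connected Riemann surface $S$, an open ball $I\subset\mathbb R^{d-2}$ about $0$, and an embedding $\phi:S\times I\to\mathbb R^d$ with $h(\phi(x,t))=t$. The map $\phi$ is a locally uniform limit of smooth embeddings.*

(c) *The surface $\phi(S\times0)$ is $\Lambda$-invariant. The map $\zeta=\psi\circ\phi(\cdot,0)+c$ induces a proper holomorphic map $S/\Lambda\to\Delta$ of degree two, with critical values in $\mathcal V+c$.*

(d) *Every lift under $\zeta$ of a segment in $\Delta$ has length at most $C_0$ in $\mathbb R^d$.*

See Appendix A.3 for the proof. A ball of radius $O(K)$ contains $K^d$ sheets and costs $O(K)$ neurons.

### 4.2. Step 2: Combining Blocks

We place blocks in disjoint groups of coordinates and restrict to the surface on which their complex outputs agree. The numbers of neurons add, while the numbers of sheets multiply.

### 4.3. Step 3: Extracting a Polynomial

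At this stage many critical points share a critical value. A small affine perturbation, which costs no neurons, separates these values. We then choose a domain in the target that retains only the critical points along a spanning tree of the sheets. Over this domain, one component of the covering is a generic polynomial up to homeomorphisms.

## 5. Conclusion

For polynomial targets, the layer rank that a reduced basis ResNet needs is governed by the largest indecomposable factor and by the breadth. Theorem 2 gives this dependence up to absolute constants. It remains to find the sharp order for softplus, the depth needed at the least rank, and the corresponding law for general smooth maps, whose folds may impose further constraints.

## Appendix A. Analysis

### A.1. Proof of Proposition 1

(a) Translations are rank-one layers with $w_0=0$. On a given compact set, the layer $x_1\mapsto x_1-2\sigma(x_1+b)$ with $b$ large is a reflection followed by a translation. It therefore suffices to treat orientation-preserving embeddings.

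By the disc theorem, such an embedding agrees on any given ball with the time-one map of a smooth, compactly supported, time-dependent vector field. Approximate this field uniformly on a larger ball by fields that are piecewise constant in time and are finite sums $v_1+\dots+v_n$ of single neurons in space. The flows converge by Gronwall's inequality. The flow of such a sum for time $\tau$ is the locally uniform limit, as $N\to\infty$, of the $N$th iterate of
$$(\mathrm{id}+\tau v_n/N)\circ\cdots\circ(\mathrm{id}+\tau v_1/N).$$
This proves the claim for embeddings. Affine maps are limits of invertible ones, and planar homeomorphisms are limits of diffeomorphisms.

(b) If $A$ is invertible, the shallow map is a layer (1) followed by an affine map. The general case is a limit of these.

(c) By (a), the maps $(F_1(u,\lambda t),\lambda^{-1}F_2(u,\lambda t))$ lie in $\mathcal R_{r,k}$. Let $\lambda\downarrow0$. ∎

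### A.2. Proof of Proposition 2

Let $\epsilon$ be the supremum in the statement, and choose $\eta$ with $2\epsilon<\eta<R/2$. Put $F_l=g_l\circ\cdots\circ g_1$ and $F_0=\mathrm{id}$.

Fix $l$ and $y\in Y_0$, and write $B_\rho=B(y,\rho)$. For $a\in f^{-1}(y)$, let $s_a:\bar B_R\to X$ be the section of $f$ through $a$, and put $u_a=F_l\circ s_a$. Applying the remaining layers shows that
$$u_a(y')=u_b(y'')\quad\Longrightarrow\quad|y'-y''|<\eta. \tag{3}$$

By (3), $u_a(y+v)-u_a(y-sv)\ne0$ whenever $|v|=R$ and $0\le s\le1$. At $s=1$ this expression is odd in $v$. Borsuk's theorem therefore shows that $\deg(u_a,B_R,u_a(y))$ is odd. Hence the component $W_a$ of $\mathbb R^r\setminus u_a(\partial B_R)$ that contains $u_a(y)$ satisfies $W_a\subset u_a(B_R)$.

Put $U_a=u_a(B_{R-\eta})$, and write $a\sim b$ if $U_a\cap U_b\ne\emptyset$. In that case $U_a\cup U_b$ is connected and, by (3), misses $u_a(\partial B_R)$. Thus $U_b\subset W_a$. Using (3) again, we obtain for every $y'\in B_{R-2\eta}$ that
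$$a\sim b\quad\Longleftrightarrow\quad u_b(y')\in u_a(B(y',\eta)). \tag{4}$$

If $a\sim b$ and $c\sim b$, then (4) gives $u_b(y)\in U_a\cap U_c$. So $\sim$ is an equivalence relation, and we let $\Pi_l$ be its partition.

For $y'\in Y_0\cap B_{R-2\eta}$, the right side of (4) is also the criterion for $s_a(y')\sim s_b(y')$ in the fiber over $y'$. The relation is therefore preserved along paths in $Y_0$, which proves monodromy invariance.

For $l=0$ the sets $U_a$ are disjoint. For $l=L$ each $u_a$ is within $\epsilon$ of the identity, so Brouwer's fixed point theorem gives $y\in U_a$ for all $a$. Also $U_a^{(l)}=g_l(U_a^{(l-1)})$, so $\Pi_{l-1}$ refines $\Pi_l$.

Finally, let $a_1,\dots,a_j$ be equivalent at stage $l$ and pairwise inequivalent at stage $l-1$. At stage $l$, the point $u_{a_1}(y)$ lies in each open set
$$W_{a_i}\setminus u_{a_i}(\bar B_R\setminus B_{R-\eta})\subset U_{a_i}^{(l)},$$
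by (3) and $R-\eta>\eta$. Every point near it thus has a $g_l$-preimage in each of the disjoint sets $U_{a_i}^{(l-1)}$. Hence $j\le M$. ∎

### A.3. Proof of Proposition 3

**A branch point with three neurons.** Let $\omega=e^{2\pi i/3}$ and
$$Q(z)=\sum_{j=0}^2\omega^{2j}\,|\operatorname{Re}(\bar\omega^jz)|.$$
Since $|s|=2\sigma(s)-s$, this is a shallow map of size 3. For each sixth root of unity $\lambda$, direct computation gives
$$Q(z)=\lambda z-\tfrac12\lambda^3\bar z\qquad\text{when }|\arg(\bar\lambda z)|\le\pi/6.$$
This sector is mapped, preserving orientation, onto $|\arg(\bar\lambda^2y)|\le\pi/3$. So $Q$ is a double covering of $\mathbb C$ branched at $0$.

On the same sector $\operatorname{Re}(\bar\lambda z)\ge0$. For $\delta>0$, the Jacobian of $z^2+\delta Q(z)$ is therefore
$$|2z+\delta\lambda|^2-\delta^2/4\ \ge\ 3\delta^2/4. \tag{5}$$

**A smooth periodic model.** Let $\Lambda=\mathbb Z[\omega]\times\mathbb Z^{d-2}$ and $\mathbb T=\mathbb R^d/\Lambda$. For $\rho>1$ put
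$$\Sigma_\rho=\{(y,w)\in\mathbb C^2:w^2=y^{d+1}-1,\ |y|\le\rho\}.$$
This is a torus with $d-1$ holes. There is an orientation-preserving smooth embedding $\tau:\Sigma_4\times[-1,1]^{d-2}\to\mathbb T$ that is surjective on fundamental groups. For $d=2$, fill the hole. For $d=3$, view $\Sigma_4$ as a disc with three bands, route the bands along the three generators of $\Lambda$, and thicken the resulting two-sided surface.

Near each of the $d+1$ critical points of $y$, choose a coordinate $z$ with $y=v_i+z^2$. By the disc theorem we may assume that $\tau(z,t)=p_i+(z,t)$ for small $(z,t)$, where $p_i\in\mathbb T$ are any prescribed distinct points. Let $G_0:\mathbb T\to\mathbb R^d$ be a smooth map equal to $(y,t)\circ\tau^{-1}$ on $\tau(\Sigma_3\times[-\frac12,\frac12]^{d-2})$.

**Bounding the Jacobian from below.** Define $Q_{\rm per}$ by replacing $|s|$ with $\operatorname{dist}(s,\frac12\mathbb Z)$ in $Q$. As a function on $\mathbb R^d$ independent of $t$, it is $\Lambda$-periodic and equals $Q$ near $0$.

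Choose the $p_i$ generically, so that $Q_{\rm per}(\cdot-p_j)$ is affine near $p_i$ for $j\ne i$. There is then a smooth periodic function $H$ such that
$$\tilde Q=\sum_jQ_{\rm per}(\cdot-p_j)-H$$
equals $Q(\cdot-p_i)$ near each $p_i$. On fixed neighborhoods of these points, $G_1=G_0+\delta(\tilde Q,0)$ has the form $(v_i+z^2+\delta Q(z),t)$.

Choose $\beta\in(0,\frac12)$ so small that all critical points of $G_0$ in $U=\tau(\Sigma_3\times[-\beta,\beta]^{d-2})$ lie in those neighborhoods. For small $\delta$, the Jacobian of $G_1$ has a positive lower bound almost everywhere on $U$. This follows from (5) inside the neighborhoods and from compactness outside them.

**Replacing the smooth part.** Approximate $G_0-\delta(H,0)$ in $C^1$ by a trigonometric polynomial. Replace each sinusoid by a fine periodic piecewise affine interpolant, and add back the terms $\delta Q_{\rm per}(\cdot-p_j)$.

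The resulting map $g=(\psi,h)$ is a fixed finite sum of periodic piecewise affine functions of linear forms. Each summand has $O(\rho)$ breakpoints on a ball of radius $\rho\ge1$, which proves (a).

The difference $g-G_1$ can be made arbitrarily small in the supremum and Lipschitz norms. With $\delta$ small, we may therefore assume that:

- every affine piece of $g$ meeting $\operatorname{int}U$ has positive determinant;
- $|\psi\circ\tau-y|<\frac18$ on $\tau^{-1}(U)$;
- if $d=3$, then $h\circ\tau-t$ is bounded there by $\beta/4$ and is $\frac12$-Lipschitz in $t$.

The first property makes $g$ discrete on $\operatorname{int}U$. Its local degree at each point is positive, as one sees by counting preimages of a nearby generic image point. Hence $g$ is also open there.

**The surface.** If $d=2$, let $\phi=\tau$. If $d=3$, let $I=(-\beta/2,\beta/2)$. For $x\in\operatorname{int}\Sigma_3$ and $t\in I$, there is a unique $\theta\in(-\beta,\beta)$ with $h(\tau(x,\theta))=t$. Put $\phi(x,t)=\tau(x,\theta)$. This is an embedding. Repeating the definition after mollifying the small Lipschitz error in $h$ gives smooth embeddings converging to $\phi$.

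The map $\zeta=\psi\circ\phi(\cdot,0)+c$ is open and discrete, because $\phi(\cdot,0)$ parametrizes the full preimage of $\mathbb C\times0$ under $g|_{\operatorname{int}U}$. Give $\operatorname{int}\Sigma_3$ the complex structure that makes $\zeta$ holomorphic. By smoothing, $\phi$ is still a limit of smooth embeddings for this structure.

Since $|\zeta-y|<\frac14$, the set $S_0=\zeta^{-1}(\Delta)$ satisfies $\Sigma_{3/2}\subset S_0\subset\Sigma_{9/4}$. The map $\zeta:S_0\to\Delta$ is proper, and it has degree two by homotopy to $y$. Its critical points lie in a finite subset of $\Sigma_{9/4}$ that does not depend on $c$.

Every component of $S_0$ contains a zero of $\zeta$ and so meets the connected set $\Sigma_{3/2}$. Thus $S_0$ is connected, and its fundamental group surjects onto $\Lambda$. Its $\Lambda$-cover $S$ is therefore connected. Lifting $\phi$ to $\mathbb R^d$ gives (b) and (c).

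Finally, the compact set $\phi(\Sigma_{9/4}\times0)$ is covered by finitely many triangles on which $\psi$ is affine and nondegenerate. The length of a lifted path is thus at most a constant times the length of its image. This proves (d). ∎

### A.4. Proof of Theorem 1

Appending identity coordinates preserves approximability. We may therefore assume $r=d$ in case (a), and $r=2\lceil\log_2n\rceil$ in case (b).

**The fiber product.** In case (a), write $r=d_1+\dots+d_J$ with $d_j\in\{2,3\}$ and at most one $d_j=3$. Use a block from Proposition 3 in each factor. In case (b), use $J=r/2$ planar blocks with $\psi=Q$, each on the Riemann surface $(Q+c)^{-1}(\Delta)$.

In both cases choose the small constants $c_j$ so that the coverings $\zeta_j:S_j\to\Delta$ have disjoint sets of critical values. Absorb $c_j$ into $\psi_j$. On $Z=S_1\times\dots\times S_J$ define
$$\Xi=(\zeta_2-\zeta_1,\dots,\zeta_J-\zeta_1),\qquad S=\Xi^{-1}(0).$$
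At each point of $S$, at most one $\zeta_j$ is critical. Hence $\Xi$ is a submersion along $S$, and $S$ is a Riemann surface. The common value $\zeta:S\to\Delta$ is a branched covering with only simple critical points and finitely many critical values $v_i$.

Choose a regular value $y_0$ from which the $v_i$ lie in distinct directions. Define a graph $\mathcal G$ with vertex set $\zeta^{-1}(y_0)$ as follows. Each critical point $p$ over $v_i$ gives an edge, formed by the two lifts of $[y_0,v_i]$ that end at $p$. This graph is the Cartesian product of the corresponding graphs $\mathcal G_j$ of the blocks.

Each $\mathcal G_j$ is connected. Indeed $S_j$ is connected, and its monodromy is generated by loops along these segments, which exchange the ends of edges.

**Counting sheets and neurons.** In case (b), $\mathcal G$ is a hypercube. Take a spanning tree $\mathcal T$. It has $N=2^J\ge n$ vertices, and the blocks use $3J$ neurons.

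In case (a), let $K=\lceil n^{1/r}\rceil$. The quotient of $\mathcal G_j$ by its lattice has two vertices, and every edge joins them. Its cycles of length two therefore generate the lattice. Choose $d_j$ of them that give independent translations. These show that a graph ball of radius $2d_jK$ in $\mathcal G_j$ has at least $K^{d_j}$ vertices. The product of these balls is connected. Let $\mathcal T$ be a spanning tree of it, with $N\ge K^r\ge n$ vertices.

In both cases choose convex open neighborhoods $O_i'\Subset O_i\Subset\Delta$ of $[y_0,v_i]$ whose closures contain no other critical value. For each vertex $a$ of $\mathcal T$, let $E_{a,i}$ be the component of $\zeta^{-1}(O_i)$ containing $a$. It is a relatively compact disc. It has degree one, or it has degree two and one critical point.

In case (a), Proposition 3(d) places the $j$th coordinates of all these discs in a ball of radius $O(K)$. By Proposition 3(a), on a slightly larger ball we may replace the $j$th block by a shallow map of size $O(K)$. The total size is $O(rK)=O(rn^{1/r})$. The constants are absolute, because only two periodic maps are used. In both cases the blocks now have total size at most $k$.

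**Separating the critical values.** Let $\Phi:Z\times I\to\mathbb R^r$ be the product of the block embeddings, where $I$ is a point unless a three-dimensional block is present. It identifies $S$ with an open subset of the zero set of the piecewise affine map $(\psi_2-\psi_1,\dots,\psi_J-\psi_1,h)$.

A neighborhood in $S$ of the closures of the $E_{a,i}$ is thus covered by finitely many triangles of a linear triangulation on which $\zeta$ is affine. Since $\zeta$ is holomorphic and nonconstant, it is nondegenerate and preserves orientation on each triangle.

Let $\tilde\zeta=\zeta+A$, where $A:\mathbb R^r\to\mathbb C$ is affine and small. Then $\tilde\zeta$ still preserves orientation on each triangle, so it is a local homeomorphism away from the vertices of the triangulation. At such a vertex the local degree is the sum of the image angles divided by $2\pi$. By continuity this integer does not change. So, on this neighborhood, $\tilde\zeta$ has exactly the same critical points as $\zeta$, and they remain simple.

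For small $A$, the set $\tilde\zeta(\partial E_{a,i})$ misses $\overline{O_i'}$. Hence
$$\tilde\zeta:E_{a,i}\cap\tilde\zeta^{-1}(O_i')\to O_i' \tag{6}$$
is proper, with the same degree and the same critical point, if any, as before. Each vertex $a$ of $\mathcal G$ in these discs moves to a unique nearby point $\tilde a$ over $y_0$.

The values of an affine map at two distinct points can be varied independently. For generic small $A$, the finitely many critical points in these discs therefore have images on distinct rays from $y_0$. Fix such an $A$.

**Extracting a disc.** Let $\Gamma$ be the union of the segments $[y_0,\tilde\zeta(p)]$, where $p$ runs over the $N-1$ edges of $\mathcal T$. Using (6), lift every such segment from every $\tilde a$ with $a\in\mathcal T$.

If $a$ is not an end of the edge $p$, this lift contains no critical point. The lifts from the two ends of $p$ meet at $p$. The union $\Theta$ of all the lifts is consequently compact, connected, and open in $\tilde\zeta^{-1}(\Gamma)$. It contains $N$ points over $y_0$ and $N-1$ critical points.

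Choose a relatively compact open set $W\supset\Theta$ with no further critical points and with $\bar W\cap\tilde\zeta^{-1}(\Gamma)=\Theta$. Let $\Omega'$ be an $\epsilon$-neighborhood of $\Gamma$ that misses $\tilde\zeta(\partial W)$. It is star-shaped about $y_0$. Put $\Omega=W\cap\tilde\zeta^{-1}(\Omega')$.

Then $\tilde\zeta:\Omega\to\Omega'$ is proper of degree $N$. Each component of $\Omega$ contains a point over $y_0$ and so meets $\Theta$. Thus $\Omega$ is connected. By Riemann–Hurwitz its Euler characteristic is $N-(N-1)=1$, so $\Omega$ is a disc.

**Realizing the covering.** Since $\Xi$ is a submersion along $S$ and $\Omega$ is relatively compact, there are a small ball $B\subset\mathbb C^{J-1}$ and a smooth embedding $\chi:\Omega\times B\to Z$ with
$$\chi(x,0)=x,\qquad \Xi(\chi(x,s))=s.$$
Shrink $B$ and $I$ so that their images stay where the blocks agree with their shallow replacements. Choose diffeomorphisms $\alpha:\mathbb C\to\Omega$, $b_1:\mathbb C^{J-1}\to B$ and $b_2:\mathbb R^{r-2J}\to I$, with $b_1,b_2$ equal to the identity near $0$. The map
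$$\iota(z,s,t)=\Phi\big(\chi(\alpha(z),b_1(s)),\,b_2(t)\big)$$
is a locally uniform limit of smooth embeddings. The map
$$G=(\psi_1+A,\ \psi_2-\psi_1,\ \dots,\ \psi_J-\psi_1,\ h)$$
is shallow of size at most $k$. By Proposition 1, $G\circ\iota\in\mathcal R_{r,k}$.

The last component of $G\circ\iota$ is $b_2(t)$. At $t=0$, its middle components are $b_1(s)$. Applying Proposition 1(c) first to $t$ and then to $s$ gives $(\tilde\zeta\circ\alpha)^{[r]}\in\mathcal R_{r,k}$.

Let $\gamma:\Omega'\to\mathbb C$ be an orientation-preserving diffeomorphism. By the disc theorem applied to $\gamma^{-1}$, it agrees on each compact subset of $\Omega'$ with a diffeomorphism of $\mathbb C$. Hence $(\gamma\circ\tilde\zeta\circ\alpha)^{[r]}\in\mathcal R_{r,k}$.

This planar map is a proper branched covering of $\mathbb C$ of degree $N$, with $N-1$ distinct critical values. By Stoïlow's theorem and uniformization, it equals a generic polynomial $P_0$ precomposed with a homeomorphism. Proposition 1(a) gives $P_0^{[r]}\in\mathcal R_{r,k}$.

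**From one polynomial to all.** Among polynomials of degree at most $N$, the generic ones of degree $N$ form the complement of a proper complex algebraic subset. This complement is dense and path connected.

Along a path $P_s$ in it, carry the critical values by an isotopy $\gamma_s$ of $\mathbb C$. Lift the isotopy over the regular values and extend it across the finitely many omitted points. This gives homeomorphisms $\alpha_s$ with $P_s\circ\alpha_s=\gamma_s\circ P_0$. So $P^{[r]}\in\mathcal R_{r,k}$ for every generic $P$ of degree $N$. Taking limits gives every polynomial of degree at most $N$, and $N\ge n$. ∎

### A.5. Proof of Theorem 2

For the upper bounds, write $P$ as a composition of polynomials of degree at most $D$ and apply Theorem 1 to each factor. If the minimum defining $\mu_r(D)$ occurs at $d=1$, use $d=2$ and $2D^{1/2}\le2D$.

For the lower bounds, suppose that $P^{[r]}\in\mathcal R_{r,k}$. Take an open disc containing the critical values of $P$, remove these values, and let $Y$ be the product of the result with the unit ball of $\mathbb R^{r-2}$. Its preimage $X$ under $P^{[r]}$ is bounded.

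Let $Y_0$ be a finite union of loops at one base point that generate $\pi_1(Y)$. Choose $R>0$ smaller than the distance from $Y_0$ to $\partial Y$. Some network of rank $k$ has error less than $R/4$ on $X$, so Proposition 2 applies with $M=M_{r,k}$.

By Ritt's correspondence, its partitions give polynomials $R_0=z,R_1,\dots,R_L=P$ with $R_l=T_l\circ R_{l-1}$. The degree of $T_l$ is the ratio of consecutive class sizes, which is at most $M_{r,k}$. Hence $D\le M_{r,k}$.

Finally, $M_{r,k}\le2^k$, and $M_{r,k}\le(ek/d)^d$ with $d=\min\{r,k\}$. These give $k\ge\log_2D$ and $k\ge dD^{1/d}/e\ge\mu_r(D)/e$. ∎

### A.6. Proof of Corollary 1

By Cauchy's estimates, each $f\in\mathcal H$ is within $2^{-n}$ of its Taylor polynomial of degree $n$ on the closed unit disc. Theorem 1 therefore gives $E_{r,k}\le2^{-n}$ with $n=\lfloor(k/(Cr))^r\rfloor$ for large $k$. It also gives this bound with $n=2^{\lfloor k/3\rfloor}$ for $3\le k\le r$.

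Conversely, Bertrand's postulate provides a prime $p$ with $M_{r,k}<p\le2M_{r,k}$. The function $f(z)=2^{-p}z^p$ belongs to $\mathcal H$. Follow any network approximating $f^{[r]}$ by the map $(z,t)\mapsto(2^pz,t)$, which has valence one. Then (2) gives
$$E_{r,k}\ge2^{-p-3}\ge2^{-2M_{r,k}-3}.$$
This proves (a) and (b).

For (c), since $P^{[r]}\notin\mathcal R_{r,k}$, there are a compact set and $\epsilon_0>0$ such that every network $F$ of rank $k$ has error at least $\epsilon_0$ at some point of that set. The error stays above $\epsilon_0/2$ on a ball of radius $c_1/(1+\operatorname{Lip}F)$ about that point, where $c_1>0$ does not depend on $F$. Integrating over this ball proves the claim. ∎
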